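\documentclass{article}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\BTD}{\ensuremath{\mathit{BTD}}}
\newcommand{\TD}{\ensuremath{\mathit{TD}}}
\newcommand{\Expected}{\mathbb{E}}

\title{Finite Biased Teaching\\ by Separating Two Hard Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hern\'andez-Orallo and Telle that a universal language with Elias gamma coding has expected \emph{biased teaching dimension} at most $1+\sqrt2$. Their argument rests on the witness-set theorem of Kushilevitz, Linial, Rabinovich and Saks, which in turn uses Bondy's theorem. We replace this chain by one induction: while two concepts are hard to teach, split the class on an instance where they differ. The induction applies to any subset of a class, which also closes two gaps in the original derivation of the constant.
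\end{abstract}

\section{Introduction}

A teacher who chooses the examples can often single out a concept with very few of them \cite{SM,GK}. In a rich infinite class no fixed number of examples serves for all concepts, even if the learner is known to prefer some hypotheses to others, as in \cite{Balbach,Gao}. Hern\'andez-Orallo and Telle \cite{HT} showed that the \emph{expected} number can still be small. Their main theorem \cite[Proposition~1]{HT} bounds it by $1+\sqrt2$ for Turing machines, when programs are written in Elias gamma code and program length governs both the learner's preference and the sampling of the target. Our comments on their work refer to the arXiv version.

The difficulty is combinatorial. Spending one example on each rival concept gives a divergent series, so one has to show that most concepts are much cheaper. For this, \cite{HT} cites the theorem of Kushilevitz et al.\ \cite{KLRS} that a class of $m$ concepts has average teaching dimension at most $2\sqrt m$. The standard proof of that theorem (see also \cite{Jukna}) has several stages. It sorts the concepts by difficulty, separates the $h$ hardest on $h-1$ instances by Bondy's theorem \cite{Bondy}, and charges every other concept to at most one of them. It then bounds the remaining concepts by the $h$-th and optimises $h$. This is the simplest earlier route that we know.

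Here we look at only \emph{two} hard concepts at a time. An instance on which they differ cuts the class in two. Neither part is small, since a concept in a small part is easy to teach. So one example shrinks the class substantially for every concept, and we can recurse. Specifically:

\begin{itemize}
\item We prove the theorem, with its constant, from this induction and a sum of geometric series. There is no sorting, separating set, charging or optimisation, and no outside result is used.
\item We bound the cost of the concepts of each program length directly. This is the quantity that the expectation involves, and it differs from the average bounded in \cite{KLRS}.
\item For completeness, we derive the expectation bound of \cite{HT} for regular languages from a short classical construction.
\end{itemize}

The grouping of concepts by program length comes from \cite{HT}. The idea that concepts, once separated, share out their rivals comes from \cite{KLRS}, and splitting a class on one instance is a standard device. What we add is Lemma~\ref{lem:split} and its proof, which we have not found in the literature.

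\section{Teaching a single concept: learning bias}

A concept is a function from an instance space $X$ to $\{0,1\}$, and an example of a concept $c$ is a pair $\langle x,c(x)\rangle$. For $c$ in a finite class $F$, the teaching dimension $\TD_F(c)$ is the least size of a set of examples of $c$ with which no other member of $F$ is consistent. One example per rival is enough, so
\begin{equation}\label{eq:trivial}
\TD_F(c)\le |F|-1 .
\end{equation}
The teacher may also begin with any instance $x$ and then teach $c$ within $F'=\{d\in F: d(x)=c(x)\}$, so
\begin{equation}\label{eq:step}
\TD_F(c)\le 1+\TD_{F'}(c)\le |F'| .
\end{equation}

A \emph{learning bias} on a possibly infinite class $C$ gives each concept a weight $w(c)>0$. The biased teaching dimension $\BTD_w(c)$ is the least size of a set of examples for which $c$ is the unique heaviest consistent concept \cite{HT}. Thus the teacher must exclude exactly those rivals whose weight is at least $w(c)$, ties included.

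In both applications, $w(c)$ is a strictly decreasing function of an integer complexity $K(c)$, and each \emph{batch} $C_k=\{c:K(c)=k\}$ is finite. Writing $C_{\le k}=\{c:K(c)\le k\}$, the definition becomes
\begin{equation}\label{eq:btd}
\BTD_w(c)=\TD_{C_{\le k}}(c)\qquad\text{for } c\in C_k .
\end{equation}

\section{Teaching in expectation: sampling bias}

A \emph{sampling bias} $v$ says how much each concept counts as a target. The expected biased teaching dimension is
\[
\Expected_v[\BTD_w(C)]=\sum_{c\in C}v(c)\,\BTD_w(c).
\]
Our sampling biases are constant on batches. By Eq.~\ref{eq:btd}, the task is then to bound the total teaching dimension of the subset $C_k$ of the finite class $C_{\le k}$.

\section{Expected BTD for Turing machines (TMs)}\label{sec:TM}

Let $M$ be a universal machine whose programs are the Elias gamma codewords \cite{Elias}. A codeword consists of $i\ge0$ zeros, a one, and $i$ arbitrary bits. Let $C$ be the class of concepts computed by programs of $M$, and let $K(c)$ be the length of a shortest program for $c$. Following \cite[Eq.~6]{HT}, the biases are $v(c)=w(c)=2^{-K(c)}$. All we use about $M$ is that the even batches are empty and that
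\begin{equation}\label{eq:count}
|C_{2i+1}|\le 2^i,\qquad |C_{\le 2i+1}|\le 2^{i+1}-1 .
\end{equation}

Suppose that each concept of a finite class $F$ has an allowance of $t$ examples. By Eq.~\ref{eq:trivial}, one concept overspends by at most $|F|-1-t$. For large enough $t$, the same bound holds for any set of concepts taken together.

\begin{lemma}\label{lem:split}
Let $B$ be a non-empty subset of a finite class $F$. For every real $t\ge\sqrt{2|F|}-\frac12$,
\[
\sum_{c\in B}\bigl(\TD_F(c)-t\bigr)\le |F|-1-t .
\]
\end{lemma}

\begin{proof}
We use induction on $|F|$. Call $c\in B$ \emph{hard} if $\TD_F(c)>t$. If at most one concept is hard, the largest term of the sum is at most $|F|-1-t$ by Eq.~\ref{eq:trivial} and no other term is positive, so we are done.

Otherwise $|F|\ge2$, so $t>1$. An instance on which two hard concepts differ splits $F$, by label, into $F_0$ and $F_1$. Each part contains a hard concept, so it has more than $t$ members by Eq.~\ref{eq:step}. Hence, for $b=0,1$,
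\[
2|F_b|<2|F|-2t\le\bigl(t+\tfrac12\bigr)^2-2t=\bigl(t-\tfrac12\bigr)^2 ,
\]
and the induction hypothesis applies to $B\cap F_b\subseteq F_b$ with $t-1$ in place of $t$. By Eq.~\ref{eq:step} again,
\begin{align*}
\sum_{c\in B}\bigl(\TD_F(c)-t\bigr)
&\le\sum_{b=0,1}\ \sum_{c\in B\cap F_b}\bigl(\TD_{F_b}(c)-(t-1)\bigr)\\
&\le(|F_0|-t)+(|F_1|-t)\le |F|-1-t. \qedhere
\end{align*}
\end{proof}

It remains to add up the batches.

\begin{theorem}[{\cite[Proposition~1]{HT}}]\label{thm:main}
For every universal machine with Elias gamma coding,
\[
\Expected_v[\BTD_w(C)]=\sum_{c\in C}2^{-K(c)}\,\BTD_w(c)\le 1+\sqrt2 .
\]
\end{theorem}

\begin{proof}
Take $B=C_{2i+1}$, $F=C_{\le 2i+1}$ and $t=2\cdot2^{i/2}-\frac12$. If $B$ is non-empty, Lemma~\ref{lem:split} with Eqs.~\ref{eq:btd} and~\ref{eq:count} gives
\[
\sum_{c\in B}\BTD_w(c)\le(|F|-1)+(|B|-1)\,t\le(2^i-1)(2+t).
\]
Multiply by $2^{-2i-1}$ and sum over $i$. Since $4^{-i}\,2^{i/2}=8^{-i/2}\ge3^{-i}$,
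\begin{align*}
\Expected_v[\BTD_w(C)]
&\le\sum_{i\ge0}\bigl(2^{-i}-4^{-i}\bigr)\bigl(2^{i/2}+\tfrac34\bigr)\\
&\le\sum_{i\ge0}\Bigl(2^{-i/2}-3^{-i}+\tfrac34\bigl(2^{-i}-4^{-i}\bigr)\Bigr)\\
&=(2+\sqrt2)-\tfrac32+\tfrac12=1+\sqrt2. \qedhere
\end{align*}
\end{proof}

\section{Expected BTD for finite-state machines (FSMs)}

The second expectation bound of \cite{HT} is independent of the first. Now $C$ is the class of regular languages over $\{0,1\}$, and $K(c)$ is the number of states of the minimal deterministic automaton of $c$. The original argument bounds the length of a string that distinguishes two automata, and then shows the learner every string up to that length.

Only the number of examples matters, so lengths can be ignored. The construction below is classical in automaton identification \cite{Gold,Angluin} and conformance testing \cite{Chow}, and we claim no novelty for it.

\begin{proposition}
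Every $c\in C_k$ has $\BTD_w(c)<2k^2\le2^{2k-1}$. Hence, if $r>0$ and batch $k$ has total sampling probability $(3+1/r)(4+1/r)^{-k}$, then $\Expected_v[\BTD_w(C)]\le2(3r+1)$.
\end{proposition}

\begin{proof}
Let $A$ be the minimal automaton of $c$, and let $A(s)$ be the state it reaches on the string $s$. A spanning tree from the start state gives, for each state $p$, a string $u_p$ with $A(u_p)=p$. Let $P$ consist of the empty string and all strings $u_p0$ and $u_p1$. Then $P$ has $2k+1$ members and contains every $u_p$. For states $p\ne q$, minimality gives a string $z_{pq}=z_{qp}$ accepted from exactly one of them. Show the labels of all $u_p$, and of all $sz_{pq}$ with $s\in P$, $p=A(s)$ and $q\ne p$. This takes at most $k+(2k+1)(k-1)=2k^2-1$ examples.

Let $A'$ be a consistent automaton with at most $k$ states. If $s,s'\in P$ reach different states $p,q$ of $A$, then $sz_{pq}$ and $s'z_{pq}$ were shown with opposite labels, so $A'(s)\ne A'(s')$. Hence $\varphi(p)=A'(u_p)$ is injective, and so it is a bijection between the state sets. For $s\in P$, the state $A'(s)$ differs from $\varphi(q)$ for all $q\ne A(s)$, so it equals $\varphi(A(s))$. Thus $\varphi$ preserves the start state and the transitions. It preserves acceptance because the $u_p$ were shown. So $A'$ accepts $c$.

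Finally, $\sum_{k\ge1}(3+1/r)(4+1/r)^{-k}\,2^{2k-1}=2(3r+1)$.
\end{proof}

\section{Discussion}

Lemma~\ref{lem:split} is stronger than the upper bound it replaces. With $B=F$ it shows that a class of $m$ concepts has average teaching dimension below $\sqrt{2m}+\frac12$. This reproves the bound of \cite{KLRS} with leading constant $\sqrt2$ in place of $2$. The constructions in \cite{KLRS} show that the order $\sqrt m$ cannot be improved.

The extra strength is what gives the stated constant. The calculation in \cite{HT} takes $2^{i-1}$ as the size of a batch that can have $2^i$ members. It also uses $2\sqrt{|C_{\le k}|}$ for the average over $C_k$, while the cited theorem concerns the average over $C_{\le k}$. The immediate repair is to bound the total of a batch by $2|C_{\le k}|^{3/2}$. The resulting series converges, but its terms for $i=1$ and $i=2$ already add up to more than $1+\sqrt2$. Theorem~\ref{thm:main} confirms that the constant announced in \cite{HT} is nevertheless valid.

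As in \cite{HT}, that constant refers to the weights $2^{-K(c)}$, whose sum $Z$ is at most $1$. After normalisation the expectation is still finite, and at most $(1+\sqrt2)/Z$. Some dependence on the machine is then unavoidable. Fix $i$, let the programs of length $2i+1$ compute the $2^i$ subsets of $\{1,\dots,i\}$, let shorter programs never halt, and let longer ones simulate a universal machine. These subsets carry at least half of the total weight and each needs $i$ examples, so the normalised expectation is at least $i/2$.

Finally, computation enters Section~\ref{sec:TM} only through the counts in Eq.~\ref{eq:count}. The theorem therefore holds for any class of binary concepts named by Elias gamma codewords, whether or not the concepts are computable.

\end{document}
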